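# Counting Items Versus Recovering Them: A Sharp Spectral-Norm Noise Threshold for Multi-View Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusing observations from several views requires knowing how many items were seen and which observations belong to each. The CLEAR algorithm provably answers the first question when the error in the normalized Laplacian has spectral norm below $1/2$. We show that this guarantee does not extend to the second question, and we find where it stops. Call an item recovered if the geometric mean of the precision and recall of its estimated track exceeds $1/2$. Under worst-case noise, a cycle-consistent output satisfying distinctness can be guaranteed to recover all items, one to one, if and only if the noise bound is below $\sqrt3/4\approx0.433$. The estimator that attains this threshold is an exhaustive search. However, given a noise bound, the same result certifies any algorithm's output of sufficiently small residual with one norm computation. For every noise bound between $\sqrt2/3\approx0.471$ and $1/2$, the number of items is determined, yet it can be impossible to tell whether some item appears in all views or every item appears in boundedly many. CLEAR's own rounding can lose an item at noise $O(1/\sqrt m)$, where $m$ is the number of items.

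## I. Introduction

Multi-view data association turns noisy pairwise matches into *tracks*, one for each item observed. In map fusion each track becomes a landmark, and one badly wrong track can corrupt the map. The relevant measure of accuracy is then that of the worst item.

Fathian, Khosoussi, Tian, Lusk and How [1] introduced the CLEAR algorithm for this task. They proved that it finds the number of items whenever the noise in their normalized Laplacian has spectral norm below $1/2$. This condition does not depend on the number of items or on how often each is seen. For the tracks themselves, they give an informal argument based on the Davis–Kahan theorem.

This paper asks how much of the same noise range permits recovery of the tracks, by any method. The answer is a strict part of it, with an endpoint that can be computed exactly.

### A. Related Work

Spectral and convex methods for multi-way matching [2]–[4] have mostly been analyzed under random corruption. The noise here is arbitrary, subject to the norm bound of [1].

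The usual analysis of spectral clustering passes from the spectral norm to the Frobenius norm. This costs a factor of the number of clusters in the error of the worst cluster [5]. Meilă compared partitions through their Frobenius distance and developed certificates for a computed clustering [6], [7].

The closest work is that of Sinop [8]. He gave a polynomial-time rounding algorithm, without a distinctness constraint, whose spectral-norm error does not depend on the number or sizes of the clusters. He also related the spectral distance between two partitions to the overlap of their worst-matched clusters, so this kind of bound at small noise is due to him. The proof, as we recall it, matches clusters by majority and needs the distance to be below $1/\sqrt2$. In the present setting, that means noise below $1/\sqrt8\approx0.354$. We use a different argument to reach $\sqrt3/4$ and show that no further extension is possible.

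Jost, Mulas and Zhang [9] proved that a connected unweighted graph on at least three vertices has a normalized Laplacian eigenvalue in $[1/2,3/2]$. Their extremal examples include the *book graphs*, on which our first lower bound is built. Our second lower bound combines two known ideas: weighted shifts with nonzero index, and the use of constant vectors on expanders in the "ghost" projections of coarse geometry [10].

### B. Contributions

1. We determine the threshold $\sqrt3/4$ for recovering every item with similarity above $1/2$ (Propositions 1 and 2). The positive part uses exhaustive search. The negative part holds for all algorithms and includes the endpoint.
2. We show that above $\sqrt2/3$ no constant similarity can be guaranteed, and the longest track can have either bounded length or length equal to the number of views (Proposition 3).
3. We show that CLEAR's rounding has no noise tolerance independent of the number of items, for any choice of pivots with ties resolved in a fixed order (Proposition 4).
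4. We prove that a nonnegative square matrix with condition number below $2$ has a permutation of entries that are all at least its smallest singular value (Lemma 1). The constant $2$ is optimal.

### Outline

Sections II and III give the notation and the problem. Section IV states the results, and Section V illustrates the certificate. Section VI describes the tools and constructions. The proofs are in the Appendix.

## II. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $J_k$ for the $k\times k$ matrix with all entries $1/k$.

### A. Inputs and Associations

There are $l$ observations, divided among $n$ views. An *input* is a symmetric matrix $\tilde P\in\{0,1\}^{l\times l}$. Its block within each view is the identity, and its block between two views has at most one $1$ in each row and column. With $\tilde C$ the diagonal matrix of row sums, set
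$$\tilde P_{\rm nrm}=\tilde C^{-1/2}\tilde P\,\tilde C^{-1/2},\qquad \tilde L_{\rm nrm}=I-\tilde P_{\rm nrm}.$$

An *association* $\mathcal A$ is a partition of the observations into tracks, each containing at most one observation from each view. This expresses cycle consistency and distinctness. The number of tracks is denoted by $m$.

The normalized association matrix of $\mathcal A$ is the orthogonal projection $\Pi_{\mathcal A}$ onto the vectors that are constant on each track. Its normalized Laplacian is $I-\Pi_{\mathcal A}$. If $\mathcal A$ is the ground truth, the noise level of [1] is therefore
$$\nu(\mathcal A)=\|\Pi_{\mathcal A}-\tilde P_{\rm nrm}\|.$$

### B. Comparing Tracks

The *similarity* of two tracks is the geometric mean of precision and recall,
$$\operatorname{sim}(A,B)=\frac{|A\cap B|}{\sqrt{|A||B|}}.$$
It satisfies
$$\operatorname{sim}(A,B)^2\le\frac{|A\cap B|}{|A|}\le\frac{|B|}{|A|}.\tag{1}$$

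The *overlap matrix* $M$ of partitions $\mathcal A,\mathcal B$ has entries $\operatorname{sim}(A,B)$, with rows indexed by $\mathcal A$ and columns by $\mathcal B$. It holds the inner products between two orthonormal families of normalized indicator vectors, so $\|M\|\le1$. The standard formula for the distance between subspaces [11] gives
$$\|\Pi_{\mathcal A}-\Pi_{\mathcal B}\|=\sqrt{1-\sigma_{\min}(M)^2}\tag{2}$$
when $|\mathcal A|=|\mathcal B|$. Otherwise the distance is $1$.

### C. The CLEAR Algorithm

CLEAR counts the eigenvalues of $\tilde L_{\rm nrm}$ below $1/2$, and takes $\hat m$ to be the larger of this count and the size of the largest view. If the ground truth has $\nu(\mathcal A)<1/2$, then both the count and $\hat m$ equal $m$ [1, Lemma 2].

It then forms the matrix of the $\hat m$ lowest eigenvectors, normalizes its rows, and selects $\hat m$ rows as *pivots*. Within each view, rows are assigned to distinct pivots by minimizing squared distance, exactly or greedily.

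## III. Problem Formulation

**Definition 1.** An association $\mathcal A$ is a *$\delta$-explanation* of the input if $\nu(\mathcal A)\le\delta$.

**Definition 2.** An association $\mathcal C$ *recovers $\mathcal A$ at level $\varepsilon$* if some bijection between their tracks has similarity greater than $\varepsilon$ on every pair.

**Problem 1.** For which $\delta$ is there an algorithm that, on every input, returns an association recovering the ground truth at level $1/2$ whenever the ground truth is a $\delta$-explanation?

Our lower bounds exhibit one input with two incompatible explanations. They therefore apply to algorithms that know $m$ and $\delta$ and have unlimited running time.

## IV. Main Results

### A. Below the Threshold

**Proposition 1.** *Let $\mathcal A,\mathcal B$ be associations with $\nu(\mathcal A)+\nu(\mathcal B)\le\gamma<\sqrt3/2$. Then each track of either has similarity above $1/2$ with exactly one track of the other. These pairs form a bijection, and each has similarity at least $\sqrt{1-\gamma^2}$.*

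*In particular, if the ground truth has noise at most $\delta<\sqrt3/4$, then any minimizer of $\nu$ recovers it at level $1/2$, with every similarity at least $\sqrt{1-4\delta^2}$.*

**Remark 1.** Proposition 1 is also a certificate. Given an output $\mathcal C$ of any algorithm, compute $\nu(\mathcal C)$. Then $\mathcal C$ recovers, at level $1/2$, every ground truth whose noise is below $\sqrt3/2-\nu(\mathcal C)$.

### B. At the Threshold

**Proposition 2.** *For every integer $b\ge32$ there is an input with two associations $\mathcal A,\mathcal B$, each with $b+1$ tracks, such that $\nu(\mathcal A)=\nu(\mathcal B)=\sqrt3/4$ and:*

*(i) some track of $\mathcal A$ has similarity at most $1/\sqrt{2b}$ with every track of $\mathcal B$;*

*(ii) no association recovers both $\mathcal A$ and $\mathcal B$ at level $1/2$.*

Hence the answer to Problem 1 is exactly $\delta<\sqrt3/4$. At $\delta=\sqrt3/4$, even a randomized algorithm fails with probability at least $1/2$ on one of these two ground truths.

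The transition is discontinuous. Below the threshold, any two $\delta$-explanations agree on every item with similarity above $1/2$. At the threshold, they need not agree at any fixed positive level.

### C. Counting Without Recovery

**Proposition 3.** *For every $\delta>\sqrt2/3$ there is a constant $K$ with the following property. For infinitely many $n$, some input with $n$ views has two $\delta$-explanations $\mathcal A,\mathcal B$ such that:*

*(i) one item of $\mathcal A$ is observed in all $n$ views;*

*(ii) every item of $\mathcal B$ is observed in at most $K$ views.*

*No association recovers both at level $(K/n)^{1/4}$.*

For $\sqrt2/3<\delta<1/2$, CLEAR therefore counts the items exactly, while no algorithm can estimate the length of the longest track within a factor $o(\sqrt n)$. By contrast, for $\delta<\sqrt3/4$, Proposition 1 and (1) determine every track length within a factor of $4$.

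### D. The Rounding Step of CLEAR

**Proposition 4.** *Let $j\ge3$ and $b\ge12j^2$ be integers. There is an input with one observation per view, and a ground truth with $m=b+1$ items and noise at most $1/j$, on which CLEAR finds $m$ but does not recover the ground truth at level $\sqrt{2/b}$. This holds for every choice of $m$ pivot rows, provided that ties between equidistant pivots go to the pivot listed first.*

Thus the worst-case tolerance of CLEAR for Problem 1 is $O(1/\sqrt m)$, while the best possible tolerance is $\sqrt3/4$ for an unrestricted number of items.

## V. Numerical Example

**Example 1.** The worked example of [1, Section V] has seven observations. Its matches form a clique on $\{2,4,5,6,7\}$, together with the edges $\{1,3\}$ and $\{3,4\}$. CLEAR returns $\mathcal C=\{\{1,3\},\{2,4,5,6,7\}\}$.

Consider the orthonormal vectors $e_1,e_3,e_4,(e_2+e_5+e_6+e_7)/2$. The matrix $\Pi_{\mathcal C}-\tilde P_{\rm nrm}$ vanishes on their orthogonal complement. In this basis it is tridiagonal, with diagonal $(0,\frac16,\frac1{30},0)$ and off-diagonal
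$$\Big(\tfrac12-\tfrac1{\sqrt6},\ -\tfrac1{\sqrt{18}},\ \tfrac25-\tfrac2{\sqrt{30}}\Big).$$
Its norm is $\nu(\mathcal C)\approx0.361$.

By Remark 1, this output recovers every ground truth with noise at most $0.5$. A certificate limited to distance $1/\sqrt2$ would cover only noise up to about $0.346$. That is less than the noise of the intended ground truth, which is $\mathcal C$ itself.

## VI. Theoretical Justifications

### A. Well-Conditioned Nonnegative Matrices

By (2), nearby partitions have a well-conditioned overlap matrix. The following lemma extracts the matching from it.

**Lemma 1.** *Let $M$ be an entrywise nonnegative square matrix with singular values in $[\sigma,1]$, where $\sigma>1/2$. Then every row and every column has exactly one entry greater than $1/2$, and this entry is at least $\sigma$.*

The proof applies $M$ to one of its own rows, after multiplying the coordinates by complex phases. If the row has no dominant entry, the phases can cancel its contribution. Nonnegativity prevents the other rows from making up the loss.

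**Remark 2.** Lemma 1 gives a weighted counterpart of the gap theorem in [9]. Let a weighted graph have positive degrees $d_u$, with loops allowed. If its normalized Laplacian has no eigenvalue in $[1/2,3/2]$, then the edges with $w_{uv}>\frac12\sqrt{d_ud_v}$ form a perfect matching, in which a loop covers one vertex.

### B. From Matrices to Inputs

The natural ambiguous input for two partitions is the midpoint of their projections. It must be converted into binary matches that respect the views. We do this by replacing each point with a fibre of observations.

**Lemma 2.** *Let $\Omega$ be a finite set with a colouring $h:\Omega\to\{1,\dots,n_0\}$. Let $S$ be a symmetric doubly stochastic matrix on $\Omega$ with positive diagonal, and let $R$ be a positive integer such that $RS$ has integer entries. Let $q\ge2R$ be a power of two, and put $\Gamma=\mathbb F_q^2$. Assign the observation $(\omega,z)\in\Omega\times\Gamma$ to the view $(h(\omega),z)$.*

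*There is an input on these observations with*
$$\tilde P_{\rm nrm}=S\otimes J_{q^2}+Z,\qquad\|Z\|\le2/\sqrt q,$$
*where $Z$ is symmetric and annihilates the vectors that are constant on each fibre $\{\omega\}\times\Gamma$.*

Suppose $\mathcal A$ is a partition of $\Omega$ and $h$ is injective on each part. Replacing each part $A$ by $A^\uparrow=A\times\Gamma$ gives an association $\mathcal A^\uparrow$. This lift preserves similarities, and its projection is $\Pi_{\mathcal A}\otimes J_{q^2}$. Consequently
$$\nu(\mathcal A^\uparrow)=\max\{\|\Pi_{\mathcal A}-S\|,\ \|Z\|\}.\tag{3}$$

**Remark 3.** The similarity bound in Proposition 1 is asymptotically tight. For disjoint sets $E,F,W$, take the partitions $\{E\cup F,W\}$ and $\{E,F\cup W\}$, at distance $\gamma$. Their overlap matrix is triangular with largest singular value $1$, so
$$\sqrt{1-\gamma^2}=\operatorname{sim}(E\cup F,E)\sqrt{\frac{|W|}{|F|+|W|}}.$$
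The last factor tends to $1$ as $|W|$ grows. Lemma 2, applied to the midpoint with distinct colours and large $q$, gives an input on which both partitions have noise $\gamma/2$.

### C. The Book

For Proposition 2, take $\Omega=\{x_i,w_i,y_i:i\in\mathbb Z_b\}$. Put $X=\{x_i\}_i$ and $Y=\{y_i\}_i$, and let
$$\mathcal A=\{X\}\cup\{\{w_i,y_i\}\}_i,\qquad\mathcal B=\{Y\}\cup\{\{x_i,w_i\}\}_i.\tag{4}$$
The intersection graph of these partitions is the book graph of [9]. Each partition has one long track, which the other distributes among its short tracks.

We place $X$ and $Y$ in the same views. Distinctness then prevents an algorithm from hedging by merging them.

### D. The Chain

For Proposition 3, the second long track must be removed. We arrange short tracks in levels of slowly growing size. Each track of $\mathcal B$ shares one third of its observations with a partner at the same level, and spreads two thirds over the next level along an expander.

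On vectors that sum to zero on each level, the expander contributes almost nothing, and the singular values are at least about $1/3$. On vectors that are constant on each level, the shift to the next level dominates, and they are at least about $2/3-1/3$. The shift lets an extra short track of $\mathcal B$ at the first level balance, in dimension, one long track of $\mathcal A$ after the last. By (2), the midpoint has noise at most about $\frac12\sqrt{1-1/9}=\sqrt2/3$.

## VII. Conclusion

Under the spectral-norm noise model of [1], items can be counted for all noise below $1/2$. They can all be recovered with similarity above $1/2$ exactly for noise bounds below $\sqrt3/4$. Above $\sqrt2/3$, even the order of magnitude of the longest track can be undetermined.

The lower bounds are worst-case, and their inputs omit many true matches. They do not apply to random corruption or to noise that preserves degrees. Two questions remain open. We do not know whether $\sqrt3/4$ can be attained in polynomial time. We also have not determined the threshold for recovery at *some* constant level, which our results place in $[\sqrt3/4,\sqrt2/3]$.

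## Appendix

### Proof of Lemma 1

Put $s=\sigma^2>1/4$ and $G=MM^\top$. Fix a row index $i$. Let $u=M^\top e_i$ and $\theta=\|u\|^2=G_{ii}$, and let $H$ be $M$ with row $i$ deleted.

The spectrum of $G$ lies in $[s,1]$, so $(I-G)(G-sI)$ is positive semidefinite. Its $i$th diagonal entry gives $(G^2)_{ii}\le(1+s)\theta-s$. Since $(G^2)_{ii}=\|Mu\|^2=\theta^2+\|Hu\|^2$, we obtain
$$\|Hu\|^2\le(1+s)\theta-s-\theta^2.\tag{5}$$

Let $\xi_k$ be complex numbers of modulus one, and set $v_k=\xi_ku_k$. Then $\|v\|^2=\theta$. Because $H$ and $u$ are nonnegative, $\|Hv\|\le\|Hu\|$. Hence
$$s\theta\le\|Mv\|^2\le\Big|\sum_k\xi_ku_k^2\Big|^2+\|Hu\|^2.$$
Combining this with (5) gives
$$s\le\theta(1-\theta)+\Big|\sum_k\xi_ku_k^2\Big|^2.\tag{6}$$

Let $a=\max_ku_k^2$ and $c=\theta-a$. If $a\le c$, the numbers $u_k^2$ are the side lengths of a closed, possibly degenerate, planar polygon. The phases can then make the sum in (6) vanish. This gives $s\le1/4$, a contradiction. Therefore $a>c$.

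Now take $\xi_k=1$ at the largest entry and $\xi_k=-1$ elsewhere. Inequality (6) becomes
$$s\le(a+c)(1-a-c)+(a-c)^2=a+c-4ac.\tag{7}$$
Equivalently, $(4a-1)(1-4c)\ge4s-1>0$. The two factors cannot both be negative, since $a>c$. Thus $a>1/4>c$, and the row has exactly one entry above $1/2$. Moreover, (7) gives $s\le a-c(4a-1)\le a$, so this entry is at least $\sigma$.

The same argument applied to $M^\top$ handles the columns. ∎

### Proof of Proposition 1

The triangle inequality gives $\|\Pi_{\mathcal A}-\Pi_{\mathcal B}\|\le\gamma<1$. Thus $|\mathcal A|=|\mathcal B|$. By (2), the singular values of the overlap matrix lie in $[\sqrt{1-\gamma^2},1]$, and $\sqrt{1-\gamma^2}>1/2$. Lemma 1 gives the first assertion.

A minimizer of $\nu$ has $\nu\le\delta$, so the second assertion follows with $\gamma=2\delta$. ∎

### Proof of Lemma 2

*Construction.* Form a multigraph on $\Omega$ with $RS_{\omega\omega'}$ edges between $\omega$ and $\omega'$, which are loops when $\omega=\omega'$. Each vertex meets $R$ edges, counting a loop once, and has at least one loop.

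Label one loop at each vertex by $0\in\mathbb F_q$. Label the other edges greedily by nonzero elements, so that edges sharing a vertex receive different labels. This is possible because an edge meets at most $2R-2<q-1$ others.

The sets $T_a=\{(x,x^3+a):x\in\mathbb F_q\}$, for $a\in\mathbb F_q$, partition $\Gamma$, and $0\in T_0$. Give $\tilde P$ the entry $1$ at $((\omega,z),(\omega',z'))$ exactly when $z+z'\in T_a$ for the label $a$ of some edge joining $\omega$ and $\omega'$.

*Validity.* The matrix is symmetric, has unit diagonal, and has row sums $Rq$. Fix $(\omega,z)$ and $z'$. Exactly one $a$ satisfies $z+z'\in T_a$, and at most one edge at $\omega$ has this label. Thus row $(\omega,z)$ has at most one $1$ among the observations with second coordinate $z'$, and in particular at most one in each view. So $\tilde P$ is an input, and $\tilde P_{\rm nrm}=\tilde P/(Rq)$.

*Spectrum.* Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. The characters $\chi(x,y)=(-1)^{\mathrm{Tr}(\alpha x+\beta y)}$ decompose the space into orthogonal invariant subspaces $\mathbb R^\Omega\otimes\chi$. On such a subspace, $\tilde P_{\rm nrm}$ acts by the matrix
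$$S^\chi_{\omega\omega'}=\frac1{Rq}\sum_a\sum_{t\in T_a}\chi(t),$$
where $a$ ranges over the labels of the edges joining $\omega$ and $\omega'$. For the trivial character this matrix is $S$.

For any other character, the inner sum equals $\pm\Sigma$, where $\Sigma=\sum_x(-1)^{\mathrm{Tr}(\alpha x+\beta x^3)}$. We recall the standard bound on this sum. If $\beta=0$, then $\Sigma=0$. Otherwise, expand the square and use $\mathrm{Tr}(y)=\mathrm{Tr}(y^2)$ to obtain
$$\Sigma^2\le\sum_{e\in\mathbb F_q}\Big|\sum_x(-1)^{\mathrm{Tr}((\beta e+\beta^2e^4)x^2)}\Big|\le4q.$$
Here the inner sum vanishes unless $\beta e+\beta^2e^4=0$, which has at most four solutions.

Therefore $|S^\chi_{\omega\omega'}|\le(2/\sqrt q)S_{\omega\omega'}$, and $\|S^\chi\|\le2/\sqrt q$. Take $Z$ to be the part of $\tilde P_{\rm nrm}$ on the nontrivial characters. ∎

### Proof of Proposition 2

Use the partitions (4). Give $x_i$ and $y_i$ the colour $i$, and give $w_i$ the colour $i+1$ modulo $b$. This colouring is injective on every part of both partitions.

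With the long tracks listed first, the overlap matrix is
$$M=\begin{pmatrix}0&\mathbf 1^\top/\sqrt{2b}\\ \mathbf 1/\sqrt{2b}&\tfrac12I_b\end{pmatrix}.$$
It has eigenvalue $1/2$ on the vectors $(0,v)$ with $v\perp\mathbf 1$. On the remaining plane it acts as
$$\begin{pmatrix}0&1/\sqrt2\\1/\sqrt2&1/2\end{pmatrix},$$
with eigenvalues $1$ and $-1/2$. By (2), $\|\Pi_{\mathcal A}-\Pi_{\mathcal B}\|=\sqrt3/2$. This matrix also shows that Lemma 1 fails at $\sigma=1/2$.

Apply Lemma 2 with $S=(\Pi_{\mathcal A}+\Pi_{\mathcal B})/2$, $R=4b$, and a power of two $q\ge8b$. Since $2/\sqrt q<\sqrt3/4$, equation (3) gives $\nu(\mathcal A^\uparrow)=\nu(\mathcal B^\uparrow)=\sqrt3/4$. The first row of $M$ proves (i).

For (ii), note that there are $n=bq^2$ views. The sets $X^\uparrow$ and $Y^\uparrow$ are disjoint, and each has $n$ observations. Suppose an association recovers $\mathcal A^\uparrow$ at level $1/2$, and let $C$ be the track paired with $X^\uparrow$. Distinctness gives $|C|\le n$, so
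$$\operatorname{sim}(C,X^\uparrow)+\operatorname{sim}(C,Y^\uparrow)\le\frac{|C|}{\sqrt{|C|n}}\le1.$$
Hence $\operatorname{sim}(C,Y^\uparrow)<1/2$.

By (1), $|C|>n/4$. Every other track $B$ of $\mathcal B^\uparrow$ has $2q^2$ observations, so (1) also gives $\operatorname{sim}(C,B)<\sqrt{8/b}\le1/2$. Thus $C$ has no partner in $\mathcal B^\uparrow$ at level $1/2$. ∎

### Proof of Proposition 3

*Parameters.* Choose an integer $r\ge2$ and a number $\eta>0$, and put $\rho=1+1/r$ and
$$\sigma=\min\Big\{\frac2{3\sqrt\rho}-\frac{\sqrt\rho}3,\ \frac13-\eta\Big\}.$$
Since $\delta>\sqrt2/3$, we can take $r$ so large and $\eta$ so small that $\sigma>0$ and
$$\tfrac12\big(\sqrt{1-\sigma^2}+\eta\big)\le\delta.\tag{8}$$

We use the existence of constant-degree expanders of every size [12], in the following form, obtained by taking powers. There is an integer $D=D(\eta)$ such that, for every $p\ge1$, some symmetric nonnegative integer $p\times p$ matrix $E_p$ has row sums $D$ and satisfies $\|E_p/D-J_p\|\le\eta$.

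Let $d$ be large. For $0\le k\le d$, define
$$p_k=2^{\lfloor k/r\rfloor},\qquad\tau_k=r+(k\bmod r),\qquad t_k=\tau_kp_k.$$
Then $p_0=1$, $\tau_k<2r$, and $1\le t_{k+1}/t_k\le\rho$.

*The partitions.* The partition $\mathcal B$ has tracks $B_{k,x}$ for $0\le k\le d$ and $x\in\mathbb Z_{p_k}$. The partition $\mathcal A$ has tracks $A_{k,x}$ for $1\le k\le d$ and $x\in\mathbb Z_{p_k}$, together with one track $A_*$ at level $d+1$. Thus $|\mathcal A|=|\mathcal B|$.

Define $\Omega$ by prescribing the following intersections, all others being empty:
$$\begin{aligned}
|A_{k,x}\cap B_{k,x}|&=D\tau_k&&(1\le k\le d),\\
|A_{k+1,y}\cap B_{k,x}|&=2\tau_k\frac{p_k}{p_{k+1}}\,E_{p_k}(y\bmod p_k,\,x)&&(0\le k<d),\\
|A_*\cap B_{d,x}|&=2D\tau_d.
\end{aligned}$$
These are integers, because $p_{k+1}/p_k\in\{1,2\}$.

Within either partition, tracks at the same level have equal size. The total sizes of the levels of $\mathcal A$ and of $\mathcal B$ are, respectively,
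$$\begin{aligned}
\alpha_k&=D(t_k+2t_{k-1})\quad(1\le k\le d),&\alpha_{d+1}&=2Dt_d,\\
\beta_k&=3Dt_k\quad(1\le k\le d),&\beta_0&=2Dt_0.
\end{aligned}$$
Every track other than $A_*$ has at most $6Dr$ points.

*The overlap matrix.* Write $M=M_0+M_1$, where $M_0$ holds the entries within a level and $M_1$ holds those from level $k$ of $\mathcal B$ to level $k+1$ of $\mathcal A$.

On level $0$, the matrix $M_0$ is zero. On level $k\ge1$ it is $w_kI$, where
$$w_k=\frac{Dt_k}{\sqrt{\alpha_k\beta_k}}\in\Big[\frac13,\frac{\sqrt\rho}3\Big],$$
because $3Dt_k/\rho\le\alpha_k\le3Dt_k$.

For $0\le k\le d$, put
$$h_k=\frac{2Dt_k}{\sqrt{\alpha_{k+1}\beta_k}}\in\Big[\frac2{3\sqrt\rho},\,1\Big].$$
These bounds follow from $2Dt_k\le\alpha_{k+1}\le3D\rho t_k$ and $2Dt_k\le\beta_k\le3Dt_k$.

For $k<d$, the block of $M_1$ at level $k$ is $h_kE_{p_k}/D$, followed by the isometry that sends $v$ to the vector with entries $\sqrt{p_k/p_{k+1}}\,v(y\bmod p_k)$. For $k=d$, the block is $h_d$ times the unit constant row vector.

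In both cases, the block sends the unit constant vector to $h_k$ times the unit constant vector. It sends each zero-sum vector $v$ to a zero-sum vector of norm at most $\eta\|v\|$.

If $v$ is constant on each level, it follows that
$$\|Mv\|\ge\|M_1v\|-\|M_0v\|\ge\Big(\frac2{3\sqrt\rho}-\frac{\sqrt\rho}3\Big)\|v\|.$$
If $v$ sums to zero on each level, then it vanishes on level $0$, since $p_0=1$. Therefore
$$\|Mv\|\ge\|M_0v\|-\|M_1v\|\ge\Big(\frac13-\eta\Big)\|v\|.$$
These two subspaces are orthogonal complements, and their images under $M$ are orthogonal. Hence $\sigma_{\min}(M)\ge\sigma$, and (2) gives $\|\Pi_{\mathcal A}-\Pi_{\mathcal B}\|\le\sqrt{1-\sigma^2}$.

*The views.* Regard the points of $\Omega$ as the edges of a bipartite multigraph on $\mathcal A\sqcup\mathcal B$. For large $d$, its maximum degree is $n_0=|A_*|=2Dt_d$.

By König's edge-colouring theorem, a bipartite multigraph has a proper edge colouring with as many colours as its maximum degree. This gives a colouring with $n_0$ colours that is injective on every track. The track $A_*$ uses all of them.

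*The input.* Obtain $\Pi'$ from $\Pi_{\mathcal A}$ by replacing the block $J_{n_0}$ of $A_*$ with $E_{n_0}/D$. Let $S=(\Pi'+\Pi_{\mathcal B})/2$. This matrix is symmetric and doubly stochastic, with positive diagonal.

Since $\|\Pi'-\Pi_{\mathcal A}\|\le\eta$, inequality (8) shows that $S$ is within $\delta$ of both $\Pi_{\mathcal A}$ and $\Pi_{\mathcal B}$. The matrix $RS$ has integer entries for $R=2\,(6Dr)!$, which does not depend on $d$.

Apply Lemma 2 with a fixed power of two $q\ge2R$. Then $2/\sqrt q\le\delta$, so both lifts are $\delta$-explanations by (3). There are $n=n_0q^2$ views, and $n\to\infty$ as $d\to\infty$. The track $A_*^\uparrow$ meets every view, and every track of $\mathcal B^\uparrow$ has size at most $K=6Drq^2$.

Finally, suppose an association recovers both lifts at level $\varepsilon>0$, and let $C$ be the track paired with $A_*^\uparrow$. By (1), $|C|>\varepsilon^2n$. Since $C$ also has a partner in $\mathcal B^\uparrow$, (1) gives $|C|<K/\varepsilon^2$. Hence $\varepsilon<(K/n)^{1/4}$. ∎

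### Proof of Proposition 4

*The input.* Let $\eta=1/j$ and $\Omega=\{x_i,w_i:1\le i\le b\}$, with all colours distinct. The ground truth $\mathcal A$ consists of $X=\{x_i\}_i$ and the singletons $\{w_i\}$. Let $\mathcal B$ consist of the pairs $\{x_i,w_i\}$.

Apply Lemma 2 to $S=(1-\eta)\Pi_{\mathcal A}+\eta\Pi_{\mathcal B}$, with $q$ so large that $2/\sqrt q\le\eta$. Each view has one observation. By (3), $\nu(\mathcal A^\uparrow)\le\eta<1/2$, so CLEAR finds $\hat m=b+1$.

*The embedding.* On the vectors that are constant on $X$ and on its complement, $S$ has eigenvalues $1$ and $1-\eta$. On their orthogonal complement, it is the direct sum of $b-1$ copies of
$$\begin{pmatrix}\eta/2&\eta/2\\\eta/2&1-\eta/2\end{pmatrix}.$$
This matrix has exactly one eigenvalue $\lambda$ above $1/2$, and its unit eigenvector $(\alpha,\beta)$ satisfies $0<\alpha\le\beta$. From $\lambda\alpha=\frac\eta2(\alpha+\beta)$ and $\lambda\le1\le\alpha+\beta$, we get $\alpha\ge\eta/2$. Thus $b\alpha^2\ge3$.

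The rows of CLEAR's eigenvector matrix are constant on fibres. Denote them by the names of their fibres. Their inner products are the entries of the spectral projection, so up to a common factor they are
$$\begin{aligned}
\langle x_i,x_k\rangle&=\alpha^2\,\mathbf 1_{i=k}+\beta^2/b,\\
\langle w_i,w_k\rangle&=\beta^2\,\mathbf 1_{i=k}+\alpha^2/b,\\
\langle x_i,w_k\rangle&=\alpha\beta\,(\mathbf 1_{i=k}-1/b).
\end{aligned}$$
After normalization, rows with different indices have inner product at most $1/4$. The normalized rows $x_i$ and $w_i$ have inner product
$$\frac{1-1/b}{\sqrt{\big(1+\frac{\beta^2}{b\alpha^2}\big)\big(1+\frac{\alpha^2}{b\beta^2}\big)}}\ge\frac34\Big(1-\frac1b\Big)>\frac12.$$

*The rounding.* Since each view has one observation, every row goes to a nearest pivot. Call an index $i$ *occupied* if some pivot lies in the fibre of $x_i$ or of $w_i$. By the bounds above, the rows with an occupied index go to pivots with the same index.

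Suppose two indices $i,k$ are unoccupied. Then the normalized rows $w_i$ and $w_k$ have identical inner products with all pivots, so they go to the same pivot. Two true tracks now lie inside one output track. Any bijection pairs at least one of them with a track that it does not meet.

Otherwise, at most one index is unoccupied. Each output track then meets at most two of the $b$ fibres of $X^\uparrow$. By (1), its similarity with $X^\uparrow$ is at most $\sqrt{2/b}$.

In both cases, the output does not recover the ground truth at level $\sqrt{2/b}$. ∎
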